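\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\cOm}{\overline{\Omega}}
\newcommand{\pa}{\partial}
\newcommand{\va}{\varphi}

\title{Observability inequalities for transport equations\\ through a transported cut-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $\pa_tu+H(t)\cdot\nabla u=0$ in $\Om\times(0,T)$, with $\Om\subset\R^d$ bounded and smooth and $H$ continuous, and give short proofs of the two theorems of Cannarsa, Floridia and Yamamoto. Their Carleman estimate is obtained, with their weight and under their nonvanishing and cone conditions on $H$, for every positive value of the parameter. Their observability inequality is obtained with no Carleman estimate at all. If the flow carries $\cOm$ off itself between two instants, as their hypotheses imply, a cut-off function moving with the flow expresses the energy of an $H^1$ solution exactly as a boundary integral. The inequality follows at once, with an explicit constant.
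\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded domain $\Om\subset\R^d$ with smooth boundary, outward unit normal $\nu$ and surface measure $d\gamma$. In the cylinder $Q:=\Om\times(0,T)$ we study the transport equation
\begin{equation}\label{eq}
Pu:=\pa_tu+H(t)\cdot\nabla u=0,\qquad H\in C([0,T];\R^d).
\end{equation}
We put
\[
\alpha(t):=\int_0^tH(\tau)\,d\tau,\qquad H_*:=\max_{[0,T]}|H|,\qquad
\Sigma:=\{(x,t)\in\pa\Om\times(0,T):H(t)\cdot\nu(x)\ge0\}.
\]
The characteristics of \eqref{eq} are the curves $t\mapsto y+\alpha(t)$. We take $u$ real-valued; for complex $u$, add the estimates for the real and imaginary parts.

\subsection*{Problem formulation}

The problem is to bound $\|u(\cdot,t)\|_{L^2(\Om)}$ by the $L^2$-norm of $u$ on $\pa\Om\times(0,T)$. Cannarsa, Floridia and Yamamoto \cite{CFY} solved it for $H\in C^1$ in the following setting. The origin is placed in $\cOm$, and
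\begin{equation}\label{nonzero}
H_0:=\min_{[0,T]}|H|>0.
\end{equation}
One fixes $S_*\in(1/\sqrt2,1)$, $r>0$ and a partition $0=t_0<\dots<t_m=T$ such that, for $0\le j\le m-1$,
\begin{equation}\label{cone}
H(t)\cdot\eta_j\ge S_*|H(t)|\quad\text{on }[t_j,t_{j+1}],\qquad\text{where }\eta_j:=\frac{H(t_j)}{|H(t_j)|}.
\end{equation}
With $\delta:=\operatorname{diam}\Om$, one then defines
\begin{gather*}
R_0:=\frac{1+S_*}{1-S_*}\,\delta,\qquad R_j:=2^jR_0+(2^j-1)(\delta+r),\qquad x_j:=-R_j\eta_j,\\
\mu_j:=\min_{x\in\cOm}|x-x_j|,\qquad M_j:=\max_{x\in\cOm}|x-x_j|.
\end{gather*}
Since $0\in\cOm$, we have
\begin{equation}\label{sizes}
|x|\le\delta\le(1-S_*)R_0<R_0\le R_j\quad(x\in\cOm),\qquad 0<\mu_j\le R_j\le M_j.
\end{equation}
The weight $\va$ of \cite{CFY} is equal, for $t\in[t_j,t_{j+1})$, to
\begin{equation}\label{weight}
\va_j(x,t):=|x-x_j|^2-\beta(t-t_j),\qquad\text{where }\beta:=(2S_*^2-1)H_0\mu_0>0.
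\end{equation}

\subsection*{Main results}

The first statement contains the Carleman estimate \cite[Theorem 1.5]{CFY}. There $H$ is $C^1$, $s$ is large, and the sum on the left carries an extra factor $e^{-C_0s}\le1$.

\begin{thm}\label{carleman}
Let $H$ be continuous and satisfy \eqref{nonzero} and \eqref{cone}, and let $\va$ be given by \eqref{weight}. There is $C>0$ such that, for all $s>0$ and all $u\in H^1(Q)$,
\begin{multline}\label{carl}
s^2\int_Qu^2e^{2s\va}\,dxdt+s\sum_{j=0}^{m-1}\int_\Om u(x,t_j)^2\,dx\\
\le C\int_Q|Pu|^2e^{2s\va}\,dxdt+Cse^{Cs}\int_\Sigma u^2\,d\gamma dt+Cse^{Cs}\int_\Om u(x,T)^2\,dx.
\end{multline}
\end{thm}

The second statement, our main concern, contains the observability inequality \cite[Theorem 1.6]{CFY}. The hypotheses of that theorem are $H\in C^1$, \eqref{nonzero}, \eqref{cone} and condition \eqref{maxcond} below.

\begin{thm}\label{observability}
Let $H$ be continuous, and suppose that for some $a,b\in[0,T]$
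\begin{equation}\label{sep}
\big(\cOm-\alpha(a)\big)\cap\big(\cOm-\alpha(b)\big)=\emptyset.
\end{equation}
Then every solution $u\in H^1(Q)$ of \eqref{eq}, with trace $g$ on $\pa\Om\times(0,T)$, satisfies
\begin{equation}\label{obs}
\|u(\cdot,t)\|_{L^2(\Om)}^2\le\int_0^T\!\!\int_{\pa\Om}|H\cdot\nu|\,g^2\,d\gamma d\tau
\le H_*\|g\|^2_{L^2(\pa\Om\times(0,T))},\qquad0\le t\le T.
\end{equation}
Condition \eqref{sep} is fulfilled, in particular, if \eqref{nonzero} and \eqref{cone} hold and
\begin{equation}\label{maxcond}
\max_{0\le j\le m-1}\frac{(t_{j+1}-t_j)\mu_j}{M_j^2}>\frac1{H_0(2S_*^2-1)}.
\end{equation}
\end{thm}

The constant in \eqref{obs} cannot be lowered in general.

\begin{ex}
Take $\Om=(0,1)$, $H\equiv1$ and $u(x,t)=f(x-t)$, where $f\in C^1(\R)$ has compact support in $(0,1)$. Condition \eqref{sep} amounts to $T>1$, and then both inequalities in \eqref{obs} are equalities at $t=0$. If $T<1$, any $f$ supported in $(0,1-T)$ gives $g=0$, so observability fails.
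\end{ex}

With a partition of unity in place of one cut-off, the same argument decides exactly when observability holds. The two theorems do not depend on this complement.

\begin{prop}\label{exact}
Let $H$ be continuous. If no characteristic lies in $\Om$ for all $t\in[0,T]$, then \eqref{obs} holds for every solution $u\in H^1(Q)$ of \eqref{eq}. Otherwise \eqref{eq} has a nonzero solution $u\in C^1(\overline Q)$ with $g=0$.
\end{prop}

Three comments explain where the proofs become simpler.
\begin{enumerate}
\item For Theorem \ref{observability} we write $u^2=\chi u^2+(1-\chi)u^2$, where $\chi$ is constant along characteristics and $0\le\chi\le1$. Both pieces are nonnegative solutions of \eqref{eq}. One vanishes in $\Om$ at time $a$ and the other at time $b$, so the integral of each, at any time, is a boundary flux. The only analytic tool is the divergence theorem. There is no exponential weight, no large parameter, no term to absorb, and no passage from a subinterval to $[0,T]$.

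\item The proof in \cite{CFY} also uses a cut-off, but one depending on $t$ alone. It creates the source term $u\,\pa_t\chi$, which the Carleman estimate then has to control. Our cut-off satisfies $P\chi=0$ and creates no source term.

\item For Theorem \ref{carleman} we integrate $P(u^2e^{2s\va})$ instead of expanding the square of the conjugated operator. Thus $H$ is never differentiated, and the terms at the times $t_j$ carry no factor $P\va_j$. They telescope for every $s>0$, because the weight jumps upwards.
\end{enumerate}

\subsection*{Main references and outline of the paper}

The setting, the weight \eqref{weight} and the idea of making it jump upwards are due to \cite{CFY}. The same authors treat stationary fields $H(x)$ with a piecewise weight in \cite{CFY25}.

The simplest earlier proof of the observability inequality for \eqref{eq} that we know is that of Floridia and Takase \cite[Theorem 4.4 and Remark 4.5]{FT}. They dispense with the partition and, following Huang, Imanuvilov and Yamamoto \cite{HIY}, with the cut-off in time. They still prove a Carleman estimate by conjugation, combine it with an energy estimate, absorb the final-time term for large $s$, and extend the result to $[0,T]$. Here the single identity \eqref{identity} replaces these four steps, and it also yields their results (Remark \ref{rmkFT}). For stochastic transport equations with velocity independent of time, L\"u \cite{Lu} derives observability from a Carleman estimate without an energy estimate.

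The devices we use have precedents. Weighted energy identities such as \eqref{green}, including those with exponential weights, are classical and underlie the multiplier method; see \cite{Ko} and, for transport on an interval, \cite[Section 2.1]{Co}. A cut-off transported by the flow is used by Badra, Ervedoza and Guerrero \cite[Section 3.2]{BEG} to construct a controlled density by gluing a forward and a backward solution; see also \cite{EGGP}. Identity \eqref{identity} can be seen as a counterpart of that construction for observation. The principle that all characteristics must leave the domain, on which Proposition \ref{exact} rests, is also familiar; see for instance Laurent and L\'eautaud \cite[Section 2.3]{LL} in one dimension. Our contribution is the reduction of the theorems of \cite{CFY} to these devices.

Section \ref{secC} proves Theorem \ref{carleman}. Section \ref{secO} proves Theorem \ref{observability} and takes from Section \ref{secC} only the divergence theorem (Lemma \ref{lemgreen}). Proposition \ref{exact} is proved in the Appendix.

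\section{Proof of the Carleman estimate}\label{secC}

\subsection{Two preliminary lemmas}

\begin{lem}\label{lemgreen}
Let $H$ be continuous, $u\in H^1(Q)$ and $w\in C^1(\overline Q)$. For $\sigma,t\in[0,T]$, in either order,
\begin{equation}\label{green}
\left[\int_\Om wu^2\,dx\right]_\sigma^t
=\int_\sigma^t\!\!\int_\Om\big(u^2Pw+2wuPu\big)\,dxd\tau
-\int_\sigma^t\!\!\int_{\pa\Om}(H\cdot\nu)\,wu^2\,d\gamma d\tau.
\end{equation}
\end{lem}

\begin{proof}
For $u\in C^1(\overline Q)$, integrate $\pa_t(wu^2)+\operatorname{div}(wu^2H)=u^2Pw+2wuPu$. Such functions are dense in $H^1(Q)$, and by the trace theorem every term of \eqref{green} is continuous on $H^1(Q)$.
\end{proof}

\begin{lem}\label{lemweight}
Assume \eqref{nonzero} and \eqref{cone}, and let $x\in\cOm$. Then
\begin{itemize}
\item[\rm(i)] $P\va_j(x,t)\ge\beta$ for $t\in[t_j,t_{j+1}]$ and $0\le j\le m-1$;
\item[\rm(ii)] $|x-x_j|\le|x-x_{j+1}|$ for $0\le j\le m-2$.
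\end{itemize}
\end{lem}

\begin{proof}
By \eqref{cone} and \eqref{sizes},
\[
H(t)\cdot(x-x_j)\ge|H(t)|(S_*R_j-\delta)\ge H_0(2S_*-1)R_0\ge\beta.
\]
Hence $P\va_j=2H\cdot(x-x_j)-\beta\ge\beta$. Next, $R_{j+1}=2R_j+\delta+r$, so
\[
|x-x_j|\le R_j+\delta\le2R_j\le R_{j+1}-\delta\le|x-x_{j+1}|.\qedhere
\]
\end{proof}

\subsection{Derivation of the estimate}

\begin{proof}[Proof of Theorem \ref{carleman}]
Let $M:=\max_jM_j$, so that $\va\le M^2$. Let $Q_j$ and $\Sigma_j$ be the parts of $Q$ and $\Sigma$ where $t_j<t<t_{j+1}$, and put
\[
E_j:=\int_\Om u(x,t_j)^2e^{2s|x-x_j|^2}dx\quad(0\le j\le m-1),\qquad
E_m:=e^{2sM^2}\int_\Om u(x,T)^2dx.
\]
Apply \eqref{green} between $t_j$ and $t_{j+1}$ with $w=e^{2s\va_j}$. The left side is at most $E_{j+1}-E_j$, by Lemma \ref{lemweight}(ii) if $j<m-1$ and by the definition of $M$ if $j=m-1$. On the right side, Lemma \ref{lemweight}(i) gives
\[
u^2Pw+2wuPu\ge\big(2s\beta u^2+2uPu\big)w\ge\Big(s\beta u^2-\frac{|Pu|^2}{s\beta}\Big)w.
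\]
Therefore
\[
E_j-E_{j+1}+s\beta\int_{Q_j}u^2e^{2s\va}\,dxdt
\le\frac1{s\beta}\int_{Q_j}|Pu|^2e^{2s\va}\,dxdt+H_*e^{2sM^2}\int_{\Sigma_j}u^2\,d\gamma dt.
\]
Summing over $j=k,\dots,m-1$ we get, for each $0\le k\le m-1$,
\[
E_k+s\beta\int_{t_k}^T\!\!\int_\Om u^2e^{2s\va}\,dxdt
\le B:=\frac1{s\beta}\int_Q|Pu|^2e^{2s\va}\,dxdt+H_*e^{2sM^2}\int_\Sigma u^2\,d\gamma dt+E_m.
\]
Since $\int_\Om u(x,t_k)^2dx\le E_k$, the left side of \eqref{carl} is at most $(\beta^{-1}+m)\,sB$. This proves \eqref{carl}.
\end{proof}

\section{Proof of the observability inequality}\label{secO}

\subsection{An energy identity}

Assume \eqref{sep}. The two sets there are compact and disjoint, so there is a smooth $\theta:\R^d\to[0,1]$ equal to $0$ on $\cOm-\alpha(a)$ and to $1$ on $\cOm-\alpha(b)$. The function
\[
\chi(x,t):=\theta\big(x-\alpha(t)\big)
\]
is of class $C^1$ and satisfies $P\chi=0$. On $\cOm$ we have $\chi(\cdot,a)=0$ and $\chi(\cdot,b)=1$.

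\begin{lem}\label{lemid}
If $u\in H^1(Q)$ solves \eqref{eq} and has lateral trace $g$, then for every $t\in[0,T]$
\begin{equation}\label{identity}
\int_\Om u(x,t)^2\,dx=\int_t^a\!\!\int_{\pa\Om}\chi\,(H\cdot\nu)\,g^2\,d\gamma d\tau
+\int_t^b\!\!\int_{\pa\Om}(1-\chi)(H\cdot\nu)\,g^2\,d\gamma d\tau.
\end{equation}
\end{lem}

\begin{proof}
Use \eqref{green} with $(w,\sigma)=(\chi,a)$ and with $(w,\sigma)=(1-\chi,b)$. In both cases $Pw=Pu=0$ and $w(\cdot,\sigma)=0$ in $\Om$. Add the two equalities.
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Theorem \ref{observability}]
In \eqref{identity}, replace $H\cdot\nu$ by its absolute value and extend both time integrals to $(0,T)$. Since $\chi$ and $1-\chi$ are nonnegative with sum $1$, this gives \eqref{obs}.

Now assume \eqref{nonzero}, \eqref{cone} and \eqref{maxcond}. Let $j$ attain the maximum in \eqref{maxcond}, and take $a=t_j$, $b=t_{j+1}$. Using $2S_*^2-1\le S_*$ and \eqref{sizes}, we find
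\[
|\alpha(b)-\alpha(a)|\ge\int_a^bH\cdot\eta_j\,d\tau\ge S_*H_0(b-a)
>\frac{S_*}{2S_*^2-1}\,\frac{M_j^2}{\mu_j}\ge M_j>\delta.
\]
So $\alpha(b)-\alpha(a)$ is not a difference of two points of $\cOm$, which is \eqref{sep}.
\end{proof}

\begin{rmk}
At $t=0$ both time integrals in \eqref{identity} run forward, so the part of the boundary where $H\cdot\nu<0$ can be dropped. Thus, under \eqref{sep},
\[
\|u(\cdot,0)\|^2_{L^2(\Om)}\le\int_\Sigma(H\cdot\nu)\,g^2\,d\gamma dt.
\]
This is the estimate from the exit points alone that is indicated in \cite[Remark 3.3]{CFY}.
\end{rmk}

\begin{rmk}\label{rmkFT}
Theorem \ref{observability} also contains Theorems 1.4 and 4.4 of \cite{FT}. Their hypotheses provide $z\notin\cOm$, $\kappa>0$ and $b\in(0,T]$ such that, with $D:=\max_{\cOm}|x-z|^2-\min_{\cOm}|x-z|^2$, one of the following holds:
\begin{itemize}
\item $H(0)=0$, $H'(t)\cdot(x-z)\ge\kappa$ on $\cOm\times[0,b]$, and $\kappa b^2>D$;
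\item $H(t)\cdot(x-z)\ge\kappa$ on $\cOm\times[0,b]$, and $\kappa b>D$.
\end{itemize}
In both cases integration in time gives $2\alpha(b)\cdot(x-z)>D$ for $x\in\cOm$. Then $|x+\alpha(b)-z|^2>|x-z|^2+D$, so $x+\alpha(b)\notin\cOm$. This is \eqref{sep} with $a=0$.
\end{rmk}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{exact}]
Suppose that no characteristic lies in $\Om$ throughout $[0,T]$, and consider the compact set
\[
K:=\bigcap_{\tau\in[0,T]}\big(\cOm-\alpha(\tau)\big).
\]
Each $y\in K$ belongs to $\pa\Om-\alpha(\tau)$ for some $\tau$. The set $\cOm-\alpha(\tau)$ contains $K$ and, its boundary being smooth, has density $1/2$ at $y$. So $K$ has density $1$ at none of its points, and it is a null set by the Lebesgue density theorem.

Let $L\subset\R^d\setminus K$ be compact. It is covered by finitely many open sets $U_k:=\R^d\setminus(\cOm-\alpha(\tau_k))$. Choose nonnegative $\theta_k\in C_c^\infty(U_k)$ whose sum is at most $1$ everywhere and equal to $1$ on $L$. The functions $\chi_k(x,t):=\theta_k(x-\alpha(t))$ satisfy $P\chi_k=0$ and vanish in $\Om$ at time $\tau_k$. By \eqref{green},
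\[
\int_{\Om\cap(L+\alpha(t))}u(x,t)^2\,dx
\le\sum_k\int_t^{\tau_k}\!\!\int_{\pa\Om}\chi_k\,(H\cdot\nu)\,g^2\,d\gamma d\tau
\le\int_0^T\!\!\int_{\pa\Om}|H\cdot\nu|\,g^2\,d\gamma d\tau.
\]
Letting $L$ increase to $\R^d\setminus K$ gives \eqref{obs}.

If instead $y+\alpha(t)\in\Om$ for all $t\in[0,T]$, this compact curve is at some distance $\varepsilon>0$ from $\pa\Om$. Take a smooth $f\not\equiv0$ supported in the ball of centre $y$ and radius $\varepsilon/2$. Then $u(x,t)=f(x-\alpha(t))$ is a nonzero $C^1$ solution with $g=0$.
\end{proof}

\end{document}
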